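# The Order of Connections Needed to Learn Penalty Logic from Its Preferred Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinkas showed that a symmetric network with connections of order $k$ can learn any $k$-CNF formula in one pass over its models. This article asks what order is needed when the clauses carry penalties and may contradict each other, so that the examples are only *preferred* models. Fix $k\ge2$, and let the unknown network have order $k$ and no hidden units. From the list of its global minima, a one-pass rule builds in polynomial time a network of order $2k$ with the same minima. Unless P = NP, no polynomial algorithm achieves order $2k-1$ without hidden units. If the examples are preferred models under strict evidence about a fixed number $c$ of designated units, the threshold is exactly $k+\max(k,c)$. The threshold $2k$ also holds for probably approximately correct learning without evidence, unless NP = RP. There, order $2k-1$ fails even with $m$ hidden units and an advantage of only $\eta$ over guessing, provided that $2^m/\eta\le n^{1/2-\delta}$ for $n$ visible units and a fixed $\delta>0$.

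## 1. Introduction

An agent whose beliefs conflict must give some of them up. An observer sees the states of affairs that the agent settles on, but sees neither the beliefs nor their strengths. It is natural to ask whether the observer can build a second agent that settles on the same states.

Penalty logic makes this question precise. In [Pinkas 91], weighted sets of beliefs are identified with symmetric networks, and their preferred models with global minima of the energy. The same report gives a learning rule for *consistent* beliefs. After one pass over the models of a $k$-CNF formula, the rule yields a network of order $k$ whose minima are those models. The learner, which we call the student, is thus no more complicated than the teacher. An extension to nonmonotonic knowledge is announced in the report but not described.

Suppose now that the teacher's clauses conflict. A student of order $k$ still exists, namely the teacher itself. *What is the least order at which a student can be found efficiently?*

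For a teacher of order $k\ge2$ without hidden units, this article shows that:

1. order $2k$ is reached by a one-pass rule, while reaching order $2k-1$ without hidden units is NP-hard, even when all the preferred models are listed;
2. when the examples involve strict evidence about a fixed number $c$ of units, the threshold moves to $k+\max(k,c)$;
3. without evidence, and unless NP = RP, the threshold $2k$ survives large errors, membership queries and a small number of hidden units in the student.

For example, given the memories of a Hopfield network (its global minima), it is easy to store them exactly with quartic connections and NP-hard to do so with cubic ones. If the evidence may concern unboundedly many units, no fixed order suffices.

The learning rule is an adaptation of classical ideas. The main contribution is the matching lower bounds. They come from teachers whose preferred models are encrypted, in such a way that a student of too low an order must decide satisfiability in order to set its weights.

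Section 2 defines the problem and section 3 gives the rule. Section 4 develops the encryption, and section 5 derives the exact thresholds from it. Approximate learning is treated in section 6. Section 7 discusses related work, and section 8 concludes.

## 2. Penalty logic and the storage problem

A penalty logic formula is a finite set of propositional formulas, each with a positive penalty. The *violation rank* of a truth assignment is the sum of the penalties of the formulas that it violates. The *preferred models* are the assignments of least rank.

DEFINITION **2.1** A *network of order $k$* on $n$ units is a multilinear polynomial $E:\{0,1\}^n\to\mathbb R$ of degree at most $k$, called its energy. Its set of global minima is $\Gamma_E$. For a satisfiable formula $e$, regarded as strict evidence, $\Gamma_E(e)$ is the set of states that minimize $E$ among the models of $e$.

Up to an additive constant, the networks of order $k$ are exactly the violation ranks of weighted clauses with at most $k$ literals. Networks have no hidden units unless we say so. Algorithms output rational weights written in binary.

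EXAMPLE **2.1** For even $n$, the pairwise network $(x_1+\dots+x_n-n/2)^2$ prefers the states with half of the units on. On these states, any $k\le n/2$ units take all $2^k$ patterns. Pinkas's rule keeps the $k$-clauses that no example violates, so here it keeps none.

DEFINITION **2.2** Fix $k\le d$ and $c\ge0$. An instance of $\mathrm{STORE}(k,c,d)$ designates $c$ *evidence units* and lists pairs $(e,\Gamma_T(e))$. Each $e$ is a satisfiable formula in the evidence units, and each set $\Gamma_T(e)$ is written out in full. It is promised that all the pairs come from one unknown network $T$ of order $k$. A solution is a network $E$ of order $d$ on the same units with $\Gamma_E(e)=\Gamma_T(e)$ for every listed $e$.

A solution draws the same conclusions as the teacher from each piece of training evidence. For $c=0$ the input is simply the list $\Gamma_T$. We call the problem *NP-hard* if a polynomial algorithm for it implies P = NP.

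## 3. A one-pass learning rule

### 3.1. Learning without evidence

Let $\mu(x)\in\{0,1\}^D$ be the vector of all monomials of degree at most $k$, including the constant. The student keeps a matrix $\Pi$, and its energy is
$$E_0(x)=\mu(x)^{\mathsf T}\Pi\,\mu(x).$$

**The rule.** Start with $\Pi=I$. On a presentation $x$, compute $v=\Pi\mu(x)$. If $v\ne0$, replace $\Pi$ by $\Pi-vv^{\mathsf T}/\|v\|^2$.

**Theorem 1** *Suppose that the presentations are global minima of a network $T$ of order $k$. The rule runs in polynomial time for fixed $k$ and makes at most $D$ updates. After each presentation, $E_0$ has order $2k$, and $\Gamma_{E_0}$ contains all the presentations so far and is contained in $\Gamma_T$.*

*If the presentations are drawn independently from any distribution on $\Gamma_T$, then after $(2D+8\ln(1/\delta))/\varepsilon$ or more of them, with probability at least $1-\delta$, the set $\Gamma_{E_0}$ has measure at least $1-\varepsilon$.*

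Proof: Let $V$ be the span of the presented vectors $\mu(x)$. By induction, $\Pi$ is the orthogonal projection onto $V^\perp$. Hence $E_0\ge0$, and $E_0(x)=0$ iff $\mu(x)\in V$. The function $T-\min T$ is linear in $\mu(x)$ and vanishes on the presentations, so it vanishes whenever $\mu(x)\in V$.

Every update increases $\dim V$. The entries of $\Pi$ have polynomial length, because $\Pi=I-A(A^{\mathsf T}A)^{-1}A^{\mathsf T}$ for a 0/1 matrix $A$.

While the measure of $\Gamma_{E_0}$ is below $1-\varepsilon$, each presentation causes an update with probability above $\varepsilon$. So the probability that this is still the case after $M$ presentations is at most $\Pr[\mathrm{Bin}(M,\varepsilon)\le D]$. For the stated $M$, Chernoff's inequality bounds this by $e^{-\varepsilon M/8}\le\delta$. □

### 3.2. Learning with evidence

**Theorem 2** *$\mathrm{STORE}(k,c,d)$ is solvable in polynomial time when $d\ge k+\max(k,c)$.*

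Proof: Write $u$ for the values of the evidence units in a state $x$. Let $T_*(u)$ be the minimum of $T$ when these units are clamped to $u$.

Extend $\mu$ by all the monomials in the evidence units, and run the rule on all the listed states. A product of two coordinates of $\mu$ has multilinear degree at most $\max(2k,k+c)$, so this bounds the order of $E_0$. The function $T(x)-T_*(u)$ is linear in $\mu(x)$ and vanishes on every listed state. Therefore $E_0\ge 0$ vanishes on the listed states, and $E_0(x)=0$ implies $T(x)=T_*(u)$.

Let $U_e$ be the set of values $u$ that occur in $\Gamma_T(e)$. Find a function $G:\{0,1\}^c\to\mathbb Q$ such that, for each listed $e$, $G$ is constant on $U_e$ and larger by at least 1 on the other models of $e$. This is a linear program in $2^c$ unknowns. It is feasible, since a large multiple of $T_*$ satisfies its constraints.

Put $E=E_0+G$. Among the models of $e$, the minimizers of $E$ are the states with $u\in U_e$ and $E_0(x)=0$. These include $\Gamma_T(e)$. Conversely, each of them has $u\in U_e$ and $T(x)=T_*(u)$, and so belongs to $\Gamma_T(e)$. □

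## 4. Masking a formula in a network

This section builds a pairwise network that enforces a formula while hiding its solutions from all connections of order at most $d$.

DEFINITION **4.1** A *triple system* $\Phi(y,w)$ is a set of equations $f_j(y,w)=0$ over $\mathbb F_2$. Each equation involves at most three variables, and at most one of them belongs to $y$. Every variable of $w$ occurs in some equation.

Throughout, $d$ and the length of $y$ are constants.

**Lemma 1** *From a triple system $\Phi$ one can construct in polynomial time a network $C(y,z)$ of order 2 with integer weights and nonnegative values, a set $R$ of keys, and a polynomial-time map $z(y,w,r)$, with the following properties.*

*(a) The zeros of $C$ are exactly the states $(y,z(y,w,r))$ such that $\Phi(y,w)$ holds and $r\in R$. These states are all distinct.*

*(b) From any network $g(y,z)$ of order $d$ one can compute in polynomial time a polynomial $\bar g(y)$ of degree at most $d$ such that*
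$$\frac1{|R|}\sum_{r\in R}g\big(y,z(y,w,r)\big)=\bar g(y)\qquad\text{whenever }\Phi(y,w)\text{ holds.}$$

*The construction has two versions. In the **short** version, $R$ can be listed in polynomial time. In the **sparse** version, $R$ is a full Boolean cube, and for fixed $y,w$ each unit depends on $O(1)$ bits of $r$. If moreover each variable of $\Phi$ occurs in $O(1)$ equations, then in the sparse version the weights of $C$ and the number of connections per unit are $O(1)$.*

Proof is by construction.

*Keys.* Index the variables $w_i$, and also the equations $f_j$, by numbers in $\{1,\dots,N\}$. We need a set $S\subseteq\mathbb F_2^N$ such that any $3d$ coordinates of a uniform element are independent uniform bits.

In the sparse version, take $S=\mathbb F_2^N$. In the short version, choose distinct points $\alpha_1,\dots,\alpha_N$ in a field of characteristic 2 with at most $2N$ elements. Let $S$ consist of the strings $(\operatorname{Tr}P(\alpha_i))_i$ for the polynomials $P$ of degree less than $3d$, so that $|S|\le(2N)^{3d}$.

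Put $t=3d+1$, and call each 3-element subset $\ell$ of $\{1,\dots,t\}$ a *party*. A key $r$ consists of a string $\sigma_a\in S$ for each $a\le t$, and a string $\tau_{\ell\ell'}\in S$ for each unordered pair of parties. The number of strings is constant.

*Units.* All the bits of the key are units. Instead of $w_i$, the network has a unit $v_i$, and we define
$$w_i=v_i+\sum_a\sigma_a(i).$$
Substitute this into $f_j$, which is a polynomial of degree at most 3 over $\mathbb F_2$. Each resulting monomial involves at most three of the strings $\sigma_a$, so we may assign it to a party that contains their indices. This gives $f_j=\sum_\ell f_{j\ell}$. The term $f_{j\ell}$ reads only the $y$-variable of equation $j$, if there is one, and the bits $v_i$ and $\sigma_a(i)$ with $a\in\ell$ and $w_i$ in that equation.

Add a unit $o_{j\ell}$ for each equation and party, and impose three kinds of checks:

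- (M) for each $j$ and $\ell$: $\ o_{j\ell}=f_{j\ell}+\sum_{\ell'\ne\ell}\tau_{\ell\ell'}(j)$;
- (Z) for each $j$: $\ \sum_\ell o_{j\ell}=0$;
- (S) in the short version only: each string of the key belongs to $S$.

When (M) is summed over $\ell$, the $\tau$'s cancel. So, given (M), check (Z) says precisely that $f_j(y,w)=0$.

Compute each check by a circuit of its own, made of AND gates and negations. Its size is constant for (M) and (Z), and polynomial for (S). A gate with input literals $A,A'$ receives a new unit $Q$ and the energy term
$$AA'-2AQ-2A'Q+3Q.$$
This term is zero if $Q=AA'$ and at least 1 otherwise. Charge one more unit of energy for each circuit whose output is false, and let $C$ be the total. This proves (a) and the claims about the two versions.

*Privacy.* By linearity, it suffices to prove (b) for a monomial $g$ in at most $d$ units. Define a *probe* to be the input of one check (M), the input of one check (Z), one entire string of the key, or one variable of $y$. On the zeros of $C$, every unit is a function of a single probe. So $g$ is a function of at most $d$ probes.

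Let $J$ be the set of equations whose checks are probed, and let $I$ index the $w$-variables in those equations. Let $Y$ consist of the $y$-variables that are probed or that occur in those equations. Then $|J|\le d$, $|I|\le3d$ and $|Y|\le d$.

Each probe *exposes* at most one party. A check (M) exposes its party $\ell$, a string $\tau_{\ell\ell'}$ exposes one of its two parties, and a string $\sigma_a$ exposes some party that contains $a$. At most $3d$ indices lie in exposed parties, so some index $a^*$ lies in none. In particular, some party is unexposed.

The probes are determined by $y_Y$ together with the following data. We state their joint law for a uniform key and any fixed solution $(y,w)$ of $\Phi$.

1. The strings $\sigma_a$ with $a\ne a^*$, and the strings $\tau_{\ell\ell'}$ with $\ell$ or $\ell'$ exposed. They are independent and uniform in $S$.
2. The bits $v_i$ with $i\in I$. Given item 1 they are independent and uniform, because the bits $\sigma_{a^*}(i)$ are.
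3. The bits $o_{j\ell}$ with $j\in J$ and $\ell$ exposed. By (M), they are determined by $y_Y$ and items 1 and 2.
4. The bits $o_{j\ell}$ with $j\in J$ and $\ell$ unexposed. Given the previous items, they are uniform subject to (Z), independently for different $j$.

To verify item 4, condition on $\sigma_{a^*}$ as well. The bits $\tau_{\ell\ell'}(j)$ with $j\in J$ and both parties unexposed are still independent and uniform. For each $j$ they form a uniform set of edges in the complete graph on the unexposed parties. What they add to the bits $o_{j\ell}$ is the vector of degree parities of this edge set, which is a uniform vector of even weight. Hence these bits are uniform subject to their sum. That sum is the one required by (Z), since $f_j(y,w)=0$.

The law described in items 1–4 does not mention $w$. It depends on $y$ only through $y_Y$, and it makes sense for every value of $y_Y$. Define $\bar g(y)$ to be the expectation of $g$ under this law. As a function of at most $d$ bits, it is a polynomial of degree at most $d$.

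Finally, $\bar g$ can be computed by enumeration. In the short version the data take polynomially many values. In the sparse version only $O(1)$ of their bits affect $g$. □

The important point is that $\bar g(y)$ can be computed without knowing any solution above $y$, and even when there is none.

## 5. Lower orders are intractable

### 5.1. Choosing between two formulas

A student's claim that certain states are global minima cannot in general be verified efficiently. We therefore use the student to *choose* between two formulas, following [Selman 79].

**Lemma 2** *Suppose that a polynomial algorithm, given CNF formulas $\varphi_1,\varphi_2$ of which exactly one is satisfiable, names the satisfiable one. Then P = NP. If the algorithm is randomized and is correct with probability at least $0.6$, then NP = RP.*

Proof: To test a formula, fix its variables one at a time. At each step, run the algorithm under a clock on the two restrictions, and keep the one that it names, or an arbitrary one if it names neither. In the randomized case take a majority over repeated runs. If both restrictions are satisfiable, either choice is safe. Accept iff the final assignment satisfies the formula. □

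Let $\varphi_1,\varphi_2$ be formulas in the variables $\xi$. We shall declare each value of $y$ to be *free*, of *kind 1*, of *kind 2*, or *forbidden*. Build a circuit, with fan-in and fan-out at most 2, that accepts $(y,\xi)$ iff either

- $y$ is free and $\xi=0$, or
- $y$ is of kind $i$ and $\xi$ satisfies $\varphi_i$.

Let $w$ consist of a copy of $y$, the variables $\xi$, and the gate values. The equations for the copy, for the gates and for acceptance form a triple system, in which each variable occurs $O(1)$ times. Lemma 1 gives a network $C$ with the following properties.

OBSERVATION **5.1** *Let $g$ be a network of order $d$.*

1. *Above a free $y$ there are exactly $|R|$ zeros of $C$, they can be generated from the keys, and $\bar g(y)$ is the mean of $g$ over them.*
2. *If $y$ is of kind $i$ and $\varphi_i$ is satisfiable, then $\bar g(y)$ is the mean of $g$ over a nonempty set of zeros above $y$.*
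3. *Above any other $y$, the network $C$ has no zero.*

### 5.2. Without evidence

**Theorem 3** *For each $k\ge2$, $\mathrm{STORE}(k,0,2k-1)$ is NP-hard. This remains so if the input also lists some states outside $\Gamma_T$, and the student need only include $\Gamma_T$ among its global minima and exclude at least one of those states.*

Proof: Take $d=2k-1$ and the short version of Lemma 1. Let $y$ consist of three groups of $k$ bits, with parities $p=(p_0,p_1,p_2)\in\{0,1\}^3$. Each $p_i$ is a real polynomial of degree $k$ in $y$.

Declare $y$ free if $p\in\{000,111,100\}$, of kind 1 if $p=010$, of kind 2 if $p=001$, and forbidden otherwise. Let $X_p$ be the set of zeros of $C$ with parities $p$. The input consists of
$$\Gamma=X_{000}\cup X_{111}$$
and the excluded states $X_{100}$. These lists are computable in polynomial time.

*The promise holds.* Suppose that $\varphi_2$ is unsatisfiable, so that $X_{001}$ is empty. Consider the network of order $k$
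$$T_1=3C+p_0+p_1+2(1-p_2).$$
It equals 2 on $X_{000}$ and $X_{111}$, and it equals 3 on $X_{100}$ and $X_{010}$. Where $C\ne0$ it is at least 3. Hence $\Gamma_{T_1}=\Gamma$. If instead $\varphi_1$ is unsatisfiable, the same holds for
$$T_2=3C+p_0+p_2+2(1-p_1).$$

*An identity.* For a network $g$ of order $2k-1$, let $a_g(p)$ be the mean of $\bar g(y)$ over the $y$ with parities $p$. Expand $\bar g$ in the characters $(-1)^{\sum_{i\in A}y_i}$, with $|A|\le2k-1$. Such a character has mean zero on each parity class unless $A$ is a union of groups. Two groups contain $2k$ bits, so only the empty set and the single groups survive. Thus $a_g$ is an affine function of $p$, and consequently
$$a_g(100)+a_g(010)+a_g(001)=2\,a_g(000)+a_g(111).\tag{1}$$

*The student chooses.* Let $g$ be the student's output, and let $\lambda=\min g$. By Observation 5.1,
$$a_g(000)=a_g(111)=\lambda,\qquad a_g(100)>\lambda.$$
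If $\varphi_1$ is the satisfiable formula, then $a_g(010)$ is a mean of actual energies, so it is at least $\lambda$. Identity (1) then gives $a_g(001)<\lambda$. If $\varphi_2$ is the satisfiable formula, the two roles are exchanged.

So the larger of $a_g(010)$ and $a_g(001)$ names the satisfiable formula. Both numbers are computable in polynomial time, and Lemma 2 applies. □

EXAMPLE **5.1** The network $C+(p_0-p_1)^2+(p_1-p_2)^2$ has order $2k$, and its global minima are $\Gamma$ whatever the two formulas are. The products $p_ip_j$ spare it the choice, and they are exactly what order $2k-1$ cannot supply.

The hard teachers are very special. The student may be told that the teacher is $T_1$ or $T_2$, and these differ in only a constant number of weights.

For $k\ge3$ the teachers can also be made almost consistent. Replace each gate term of $C$ by the violation rank of the clauses, of at most three literals, that define the gate. The proof is unaffected. The teacher is then the violation rank of a set of clauses with at most $k$ literals, and its preferred models pay a total penalty of just 2, with every penalty a positive integer. With total penalty 0, Pinkas's rule would succeed at order $k$.

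### 5.3. With evidence

**Theorem 4** *For each $k\ge2$ and $c\ge1$, $\mathrm{STORE}(k,c,k+c-1)$ is NP-hard, even if the training evidence consists of the $2^c$ ways of clamping the evidence units.*

Proof: Take $d=k+c-1$ and the short version of Lemma 1. Let $y=(u,y')$, where $u$ consists of the $c$ evidence units and $y'$ has $k$ bits. Let $\pi$ be the parity of $u$ and $b$ the parity of $y'$. Declare $y$ free if $b=\pi$, of kind 1 if $(\pi,b)=(0,1)$, and of kind 2 if $(\pi,b)=(1,0)$. For each $u$, list the zeros of $C$ above the free values $(u,y')$.

Suppose that $\varphi_2$ is unsatisfiable, and let $T=2C+b$, which has order $k$. For even $u$, the listed states have energy 0 and all other states with that $u$ have energy at least 1. For odd $u$, the listed states have energy 1. They are the only zeros of $C$ with that $u$, so all the others have energy at least 2. Thus the promise holds. If $\varphi_1$ is unsatisfiable, it holds in the same way for $T=2C+1-b$.

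Let $g$ be the student's output, and let $\lambda_u$ be its minimum when $u$ is clamped. For free $y=(u,y')$ we have $\bar g(y)=\lambda_u$. Hence we can compute
$$D_i=\sum_{(u,y')\text{ of kind }i}\big(\bar g(u,y')-\lambda_u\big),\qquad i=1,2.$$
If $\varphi_i$ is satisfiable, then every term of $D_i$ is positive, since the zeros above a value of kind $i$ are not listed.

The polynomial $\bar g$ has $k+c$ variables and degree less than $k+c$, so
$$\sum_y(-1)^{|y|}\,\bar g(y)=0.$$
The values $y$ of even weight are exactly the free ones. For each $u$ there are as many free values as non-free ones. The equation therefore reads $D_1+D_2=0$. The positive one of $D_1,D_2$ names the satisfiable formula, and Lemma 2 applies. □

Theorem 3 applies for every $c$, by taking the evidence to be *true*. Combining it with Theorems 2 and 4 gives the exact answer.

**Corollary 1** *Assume P ≠ NP, and fix $k\ge2$, $c\ge0$ and $d\ge k$. Then $\mathrm{STORE}(k,c,d)$ is solvable in polynomial time iff $d\ge k+\max(k,c)$.*

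## 6. Approximate learning and hidden units

We now drop the evidence and relax the student's task. The learner may sample from two unknown distributions, one on $\Gamma_T$ and one on its complement. It may also ask whether a given state belongs to $\Gamma_T$.

The student $g(x,h)$ may have $m$ hidden units $h$. It *accepts* $x$ if $(x,h)$ is a global minimum for some $h$. Its *error* is the mean of its error rates on the two distributions. By Theorem 1, order $2k$ achieves any error $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$, with no hidden units, negative examples or queries.

We use the following theorem of [Kane 14]. Let $f$ be the indicator that a real polynomial of fixed degree on $\{0,1\}^B$ is at most a given threshold. Flipping a uniformly chosen bit of a uniform input changes $f$ with probability at most
$$\kappa=B^{-1/2}(\log B)^{O(1)},$$
where the constant depends only on the degree.

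**Theorem 5** *Fix $k\ge2$ and $0<\delta<1/2$. Suppose that a randomized polynomial-time learner does the following for every teacher of order $k$ on $n$ units ($n$ large) and every pair of distributions. With probability at least $2/3$, it outputs a network of order $2k-1$ with $m$ hidden units and error at most $1/2-\eta$, where $\eta>0$ and*
$$2^m/\eta\le n^{1/2-\delta}.$$
*Then NP = RP. This holds even for teachers whose weights are integers, and whose weights and numbers of connections per unit are bounded by a constant depending only on $k$.*

Proof: Repeat the construction of Theorem 3 with the sparse version of Lemma 1, and suppose that it has $s$ units. Take $B=s^{\lceil1/\delta\rceil}$ disjoint copies, called blocks. Then $n=sB$ and $B\ge n^{1-\delta}$. Put $K=n^{1/2-\delta}$, so that $K\kappa\to0$.

By symmetry, assume that $\varphi_1$ is satisfiable and $\varphi_2$ is not. The teacher is the sum of $B$ copies of $T_1$. It obeys the stated bounds, and its set of global minima is $\Gamma^B$.

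A *line* $L$ consists of one selected block together with a state from $\Gamma$ for every other block. To draw a positive example, choose a uniform line and fill the selected block with a uniform element of $\Gamma$. To draw a negative example, use $X_{100}$ instead. Both distributions can be sampled, and membership in $\Gamma^B$ can be tested, without knowing which formula is satisfiable.

Suppose that the learner succeeds with output $g$, and let $\lambda=\min g$. Write $P_+$ and $P_-$ for its acceptance probabilities on the two distributions. Then $P_+-P_-\ge2\eta$.

Fixing a line $L$ and a hidden state $h$ leaves a network $g_{L,h}$ of order $2k-1$ on one block. Let $\theta_{L,h}$ be the fraction of $\Gamma$ on which $g_{L,h}=\lambda$. Call $(L,h)$ *full* if $\theta_{L,h}=1$.

*Step 1: if $(L,h)$ is not full, then $\theta_{L,h}\le1-\varepsilon_0$, for a constant $\varepsilon_0>0$.* Each of $X_{000}$ and $X_{111}$ is parametrized by independent uniform bits, namely $3k-3$ bits of $y$ and the bits of the key. Each unit depends on $O(1)$ of these bits. So on each of the two sets, $g_{L,h}-\lambda$ is a polynomial of degree at most some constant $\Delta$ in the parameters. A nonzero multilinear polynomial of degree $\Delta$ is nonzero on at least a fraction $2^{-\Delta}$ of the cube. Take $\varepsilon_0=2^{-\Delta-1}$.

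*Step 2: for each $h$, $\ \mathbb E_L\big[2\theta_{L,h}(1-\theta_{L,h})\big]\le\kappa$.* Draw independent uniform states $x^0,x^1\in\Gamma^B$. For $\omega\in\{0,1\}^B$, let $x^\omega$ take its $i$-th block from $x^{\omega_i}$. Every unit of $x^\omega$ is an affine function of one bit of $\omega$. Hence $g(x^\omega,h)$ has degree at most $2k-1$ in $\omega$, and Kane's theorem applies to the event $g(x^\omega,h)\le\lambda$. A uniform $\omega$ and a uniform neighbor of it yield two independent uniform points of $\Gamma$ on a uniform line. The event differs at these two points with probability equal to the expectation above.

*Step 3: many lines reveal the answer.* If $(L,h)$ is not full, Step 1 gives $\theta_{L,h}\le\theta_{L,h}(1-\theta_{L,h})/\varepsilon_0$. Summing over $h$ and using Step 2,
$$P_+\le\Pr_L\big[(L,h)\text{ is full for some }h\big]+\frac{2^m\kappa}{2\varepsilon_0}.$$
The last term is at most $\eta$ for large $n$, because $2^m\le\eta K$ and $K\kappa\to0$.

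The lines on which all of $X_{100}$ is accepted have probability at most $P_-$. So, with probability at least $P_+-\eta-P_-\ge\eta$, a line has both a full $h$ and a rejected negative example. For such a pair $(L,h)$, the network $g'=g_{L,h}$ satisfies
$$a_{g'}(000)=a_{g'}(111)=\lambda,\qquad a_{g'}(100)>\lambda.$$
Since $\varphi_1$ is satisfiable, $a_{g_{L,h}}(010)\ge\lambda$ for *every* pair $(L,h)$. Identity (1) now gives $a_{g'}(001)<\lambda$.

*Step 4: the choice.* Draw $\lceil3K\rceil$ lines. For each of them and each of the $2^m\le K$ hidden states, compute $a_{g_{L,h}}(010)$ and $a_{g_{L,h}}(001)$. If the smallest number obtained belongs to $001$, name $\varphi_1$; otherwise name $\varphi_2$.

Since $\eta\ge1/K$, a line as in Step 3 is drawn with probability at least $1-e^{-3}$, and the answer is then correct. The overall probability of success is at least $\frac23(1-e^{-3})>0.6$, so Lemma 2 applies. □

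## 7. Related work and discussion

### 7.1. Connectionist approaches

The rule of section 3.1 is the novelty filter of [Kohonen, Oja 76] applied to monomials. Projection rules for high-order networks appear in [Personnaz et al. 87], and learning by taking the span of the positive examples is standard [Helmbold et al. 92]. No novelty is claimed for this idea. Corollary 1 shows that the order which it produces cannot be improved by any polynomial algorithm, unless P = NP.

Methods for designing networks with prescribed ground states are studied in [Dlaska et al. 18] and [Martin et al. 23]. At positive temperature and bounded interaction strength, networks can be learned efficiently at their own order [Klivans, Meka 17]. Those algorithms need examples above the ground energy, which our learner never receives as presentations.

Several hardness results are close to ours. Membership in the correlation polytope is NP-complete [Pitowsky 91], and recovering weights from moments is hard [Bresler et al. 14]. Both problems take moments as input and fix the order in advance. For identity testing, [Bezáková et al. 19] use a network whose known ground states may have a rival that is hard to find, and section 5 shares this idea. Cryptographic signatures are embedded in Ising models in [Risteski, Vuong 26], to show that generating new samples is hard. To my knowledge, no earlier result determines the order at which learning from global minima becomes tractable.

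### 7.2. Symbolic learning and cryptography

Pinkas's rule implements the clause elimination algorithm of [Valiant 84]. That a larger hypothesis class can make learning easier goes back to [Pitt, Valiant 88], and hardness for enlarged classes is studied in [Alekhnovich et al. 08]. Learning weighted clauses from solutions that are optimal in a context is the subject of [Kumar et al. 20], who give sample bounds and an integer programming method. Their contexts correspond to our evidence.

The ingredients of Lemma 1 are borrowed. Sharing the variables of a circuit so that it withstands a bounded number of probes is the idea of private circuits [Ishai et al. 03]. The checks (M) and (Z) are the protocol of [Chaum 88]. Using several strings of limited independence to shorten the key follows [Ishai et al. 13]. The gate term is from [Rosenberg 75]. What is added here is the conversion of privacy into a linear identity that every low-order student must obey, and the parity constructions that make the identity fail at exactly the order reached in section 3.

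## 8. Conclusions

Consistent $k$-clauses can be learned by a network of order $k$. For $k\ge2$, conflicting ones need order $2k$ in the worst case, if the student has no hidden units and P ≠ NP. Evidence about up to $k$ designated units costs nothing further, and each additional unit raises the required order by one.

The bounds are worst-case statements with very large constants. Like the theory in [Pinkas 91], they concern global minima and ignore local ones.

Two questions remain open. First, naming each monomial of degree at most $k$ by a hidden unit turns the student of Theorem 1 into a pairwise network with $O(n^k)$ hidden units, while Theorem 5 excludes only about $\frac12\log_2n$ of them. The true number lies between these bounds. Second, our evidence is confined to designated units. We do not know the threshold when each piece of evidence is a single literal that may concern any unit.
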